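# A SHORT CONVERGENCE PROOF FOR HERSKOVITS' INTERIOR POINT ALGORITHM UNDER A SIGN CONDITION, AND A COUNTEREXAMPLE WITHOUT IT

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Herskovits' interior point algorithm for inequality constrained minimization, assuming continuously differentiable functions, a compact level set, independent active gradients and the original bounds on the updates. We give a short proof that all accumulation points are Karush-Kuhn-Tucker points, provided that on each connected set of stationary points every multiplier is negative everywhere or nowhere. This covers isolated stationary points. The original theorem also admits compact sets of stationary points with a common active set. In that generality it is false, as a smooth example in three variables shows. Finally, no condition on the stationary points is needed if the constraints are concave, for instance affine, or if one test of the line search is tightened.

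## 1. Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)\le 0, \tag{1.1}$$

where $f:R^n\to R$ and $g:R^n\to R^m$ are smooth. Herskovits [6] solves it by an algorithm that keeps the iterates strictly feasible and needs two linear systems per iteration. His main result, Theorem 4.7, asserts that every accumulation point is a Karush-Kuhn-Tucker (KKT) point. It assumes that the stationary points are isolated, or form isolated compact sets on each of which the active constraints do not change.

**That statement cannot be proved as printed, because it is false under the second alternative.** Under the remaining assumptions of [6], recalled in Sections 2 and 3, we prove the following.

- The conclusion holds if, on each connected component of the stationary set, every multiplier is negative everywhere or nowhere (Theorem 4.4). This includes the first alternative in full. It includes the second if "active" is read as "having a nonzero multiplier".
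- With the usual meaning of "active", the conclusion can fail (Proposition 5.1).
- The conclusion holds with no assumption on the stationary set if one line search test is tightened. For concave constraints the algorithm needs no change (Theorem 6.1).

The proof of Theorem 4.4 is shorter than the argument in [6] for three reasons. One sign observation gives both solvability of the linear systems and descent. The step is bounded below only where the direction is not small, which removes the Lipschitz hypothesis and the second order estimates. Lastly, a multiplier estimate is shown to be negative along a whole tail of the sequence, so iterates need not be compared with their predecessors.

The tools are known. Relations (4.1)–(4.3) below come from [6] and are proved again here. The nonsingularity statement, and the use of a monotonicity test to exclude isolated non-KKT points, are due to Panier, Tits and Herskovits [9]. Bakhtiari and Tits [2] steer away from such points by changing the search direction. Uniform decrease away from stationary points is a standard device [10], and connectedness of the limit set is Ostrowski's observation [8]. Bomze et al. [4, Theorem 4.1] use connectedness together with isolation or strict complementarity, for a different method with linear constraints. Our example uses a spiral valley of the kind found in [5] and [1]. Such a valley also serves in [3, Example A.1] to produce nonstationary accumulation points for another method. Our claims of error concern the report [6]; we have not checked the wording of the later article [7].

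Sections 2 and 3 describe the problem and the algorithm, and Section 4 proves convergence. The counterexample is in Section 5 and the tightened line search in Section 6. Section 4 depends on neither.

## 2. The inequality constrained problem

**Notation**

The matrix $\nabla g(x)$ has columns $\nabla g_i(x)$. We write $G(x)=\mathrm{diag}(g_i(x))$, $\Lambda=\mathrm{diag}(\lambda_i)$ and $\Omega_a=\{x: g(x)\le0,\ f(x)\le a\}$. A point $x$ is *stationary* if, for some $\mu\in R^m$,

$$\nabla f(x)+\nabla g(x)\mu=0,\qquad G(x)\mu=0. \tag{2.1}$$

It is a *KKT point* if, in addition, $g(x)\le0$ and $\mu$ can be taken nonnegative.

**Assumptions**

*Assumption 2.1.* For some $a$, the set $\Omega_a$ is compact and has a nonempty interior $\Omega_a^0$.

*Assumption 2.2.* $g<0$ on $\Omega_a^0$.

*Assumption 2.3.* $f$ and $g$ are continuously differentiable.

*Assumption 2.4.* At each point of $\Omega_a$, the gradients of the active constraints are linearly independent.

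Let $S$ be the set of stationary points in $\Omega_a$. By Assumption 2.4, each $x\in S$ has a unique multiplier $\mu(x)$.

## 3. The basic algorithm

We state the algorithm of [6] in terms of the matrix

$$M=\begin{bmatrix}B&\nabla g(x)\\ \Lambda\nabla g(x)^T&G(x)\end{bmatrix}.$$

**ALGORITHM I**

*Parameters.* $\alpha,\eta,\nu\in(0,1)$ and $\varphi>0$.

*Data.* $x\in\Omega_a^0$, positive vectors $\lambda,\omega\in R^m$, and a symmetric positive definite matrix $B$.

*Step 1. Search direction.* Solve

$$M\begin{bmatrix}d_0\\ \lambda_0\end{bmatrix}=-\begin{bmatrix}\nabla f(x)\\0\end{bmatrix},\qquad M\begin{bmatrix}d_1\\ \lambda_1\end{bmatrix}=-\begin{bmatrix}0\\ \Lambda\omega\end{bmatrix}. \tag{3.1}$$

Stop if $d_0=0$. Otherwise put $d=d_0+\rho d_1$ and $\bar\lambda=\lambda_0+\rho\lambda_1$, where

$$\rho=\begin{cases}\min\{\varphi\|d_0\|^2,\ (\alpha-1)\nabla f^Td_0/\nabla f^Td_1\}&\text{if }\nabla f^Td_1>0,\\ \varphi\|d_0\|^2&\text{otherwise.}\end{cases} \tag{3.2}$$

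*Step 2. Line search.* Take the largest $t\in\{1,\nu,\nu^2,\dots\}$ such that

$$f(x+td)\le f(x)+\eta t\,\nabla f(x)^Td, \tag{3.3}$$

$$g_i(x+td)<0\quad\text{whenever }\bar\lambda_i\ge0, \tag{3.4}$$

$$g_i(x+td)\le g_i(x)\quad\text{whenever }\bar\lambda_i<0. \tag{3.5}$$

*Step 3. Updates.* Replace $x$ by $x+td$, choose new $\lambda$, $B$, $\omega$, and return to Step 1. ■

**Assumptions**

The updates are arbitrary, subject to the following bounds with fixed positive constants.

*Assumption 3.1.* $0\le\lambda_i\le\lambda^S$, and $\lambda_i\ge\lambda^I$ whenever $g_i(x)\ge-\beta$.

*Assumption 3.2.* $B$ is symmetric with eigenvalues in $[\sigma_1,\sigma_2]$.

*Assumption 3.3.* $\omega^I\le\omega_i\le\omega^S$.

## 4. Global convergence

Assumptions 2.1–2.4 and 3.1–3.3 are in force throughout. Put $\gamma=\min\{\lambda^I,\lambda^S,\beta\}$. Let $Z$ be the compact set of *states* $(x,\lambda,B,\omega)$ that satisfy Assumptions 3.2 and 3.3 and

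$$x\in\Omega_a,\qquad 0\le\lambda_i\le\lambda^S,\qquad \lambda_i-g_i(x)\ge\gamma\quad(i=1,\dots,m).$$

**Lemma 4.1.** *On $Z$, the matrix $M$ is nonsingular and $\nabla f^Td_0\le-d_0^TBd_0$.*

*Proof.* Suppose that $M(p,\ell)=-(b,0)$. The lower rows read $\lambda_i\nabla g_i^Tp=-g_i\ell_i$, where $\lambda_i$ and $-g_i$ are nonnegative and not both zero. Hence $\ell_i\nabla g_i^Tp\ge0$. Multiplying the upper rows by $p$ now gives

$$b^Tp\le-p^TBp.$$

If $b=0$, then $p=0$, so $G\ell=0$ and $\nabla g\,\ell=0$. Assumption 2.4 gives $\ell=0$, and $M$ is nonsingular. The choice $b=\nabla f$ gives the inequality. ■

The solutions of (3.1) are therefore continuous and bounded on $Z$. Comparing (3.1) with (2.1), we see that $d_0=0$ exactly when $x\in S$, and that $\lambda_0=\mu(x)$ in that case. In particular, $\mu$ is continuous on $S$.

Let $d_0\ne0$, and let $C>0$ bound $\nabla f^Td_1$ on $Z$. Lemma 4.1 and (3.2) give

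$$\nabla f^Td\le\alpha\nabla f^Td_0\le-\alpha\sigma_1\|d_0\|^2, \tag{4.1}$$

$$\varphi_0\|d_0\|^2\le\rho\le\varphi\|d_0\|^2,\qquad \varphi_0=\min\{\varphi,(1-\alpha)\sigma_1/C\}. \tag{4.2}$$

So $d$ and $\bar\lambda$ are bounded too. The lower rows of (3.1) give $\bar\lambda_i=0$ if $\lambda_i=0$, and otherwise

$$\nabla g_i^Td=-\rho\omega_i-g_i\bar\lambda_i/\lambda_i. \tag{4.3}$$

**Lemma 4.2.** *For each $c>0$ there is $\tau\in(0,1]$ such that (3.3)–(3.5) hold for all $t\in(0,\tau]$, at every state of $Z$ with $g(x)<0$ and $\|d_0\|\ge c$.*

*Proof.* The gradients are uniformly continuous near $\Omega_a$. Thus, for $\psi=f$ and $\psi=g_i$,

$$\psi(x+td)=\psi(x)+t\nabla\psi(x)^Td+o(t),$$

uniformly over these states. With (4.1), this gives (3.3) for small $t$.

By (4.2), $\rho\omega_i\ge2b$, where $b=\varphi_0c^2\omega^I/2$. Since $\bar\lambda$ is bounded and $\lambda_i\ge\gamma+g_i$, there is $\zeta\in(0,\gamma)$ such that $|g_i\bar\lambda_i/\lambda_i|\le b$ whenever $g_i\ge-\zeta$. Then (4.3) shows that

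$$\nabla g_i^Td\le-b\qquad\text{if }\bar\lambda_i<0\text{ or }g_i(x)\ge-\zeta. \tag{4.4}$$

In these two cases $g_i(x+td)<g_i(x)<0$ for small $t$. In the remaining case the test is (3.4), and it holds for small $t$ because $g_i(x)<-\zeta$. None of the thresholds on $t$ depends on the state. ■

By induction, every line search terminates, $f$ decreases, and the states remain in $Z$ with $g(x)<0$. If the algorithm stops, then $x\in S$ and $g(x)<0$, so $\mu(x)=0$ and $x$ is a KKT point. We now suppose that the sequence $\{x^k\}$ is infinite.

**Lemma 4.3.** *We have $x^{k+1}-x^k\to0$. If a subsequence of $\{x^k\}$ converges to $x^*$, then $x^*\in S$, and $\lambda_0^k$ and $\bar\lambda^k$ converge to $\mu(x^*)$ along it.*

*Proof.* By Lemma 4.2, an iteration with $\|d_0\|\ge c$ has $t\ge\nu\tau$. By (3.3) and (4.1), it lowers $f$ by at least $\eta\nu\tau\alpha\sigma_1c^2$. As $f$ is bounded on $\Omega_a$, there are finitely many such iterations. Hence $d_0^k\to0$, and (4.2) gives $d^k\to0$ and $\bar\lambda^k-\lambda_0^k\to0$. Along the subsequence, every limit state in the compact set $Z$ has $d_0=0$. Thus $x^*\in S$, and every such state has $\lambda_0=\mu(x^*)$. ■

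Only the signs of the multipliers remain to be settled. We state the hypothesis of [6] first and then its replacement.

*Assumption 4.1 (from [6]).* The stationary set is made up of isolated points and of isolated compact sets, each of which has a fixed set of active constraints.

*Assumption 4.2 (sign condition).* On each connected component of $S$, each $\mu_i$ is negative everywhere or nowhere.

**Theorem 4.4.** *Under Assumptions 2.1–2.4, 3.1–3.3 and 4.2, Algorithm I either stops at a KKT point or generates a sequence all of whose accumulation points are KKT points.*

*Proof.* The compact set $A\subset S$ of accumulation points is connected. Otherwise it would split into two nonempty compact parts at a distance $3r>0$. All late iterates lie within $r$ of $A$, so infinitely many steps would have length at least $r$, contrary to Lemma 4.3.

Suppose that $\mu_h(x^*)<0$ for some $x^*\in A$. Then $g_h(x^*)=0$ by (2.1), and $\mu_h<0$ on all of $A$ by Assumption 4.2. Lemma 4.3 and compactness give an index $j$ such that $\bar\lambda_h^k<0$ for every $k\ge j$. By (3.5),

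$$g_h(x^k)\le g_h(x^j)<0\qquad\text{for all }k\ge j,$$

which contradicts $g_h(x^*)=0$. ■

To compare the two hypotheses, suppose that Assumption 4.2 fails on a component. Then some set $\{\mu_h<0\}$ has a relative boundary point in that component, and there $g_h=\mu_h=0$ by continuity. So Assumption 4.2 holds whenever each component satisfies one of the following:

1. it is a single point;
2. the constraints with nonzero multiplier are the same at all its points;
3. at each of its points, every active constraint has a nonzero multiplier.

If the stationary points are isolated, the connected set $A$ is a single point, and the whole sequence converges to a KKT point.

## 5. A counterexample under the original assumption

In the following example the iterates spiral towards a circle of stationary points on which the multiplier changes sign.

**Proposition 5.1.** *For any parameters $\alpha,\eta,\nu,\varphi$, there are a $C^\infty$ problem with $n=3$, $m=1$ satisfying Assumptions 2.1–2.4 and 4.1, a starting point, and updates satisfying Assumptions 3.1–3.3, for which Algorithm I has an accumulation point that is not a KKT point.*

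*Proof.* Fix $0<\varepsilon<\min\{1/8,\,1-\alpha\}$ with $\eta(1+\varepsilon)<1$.

*(i) The problem.* Write $x=(y,x_3)$ with $y=(x_1,x_2)$. Let $u(\theta)=(\cos\theta,\sin\theta)$, with derivative $u'(\theta)$. Define

$$g(x)=\|y\|^2-1,\qquad f(x)=F(x)-\varepsilon x_1g(x),$$

where $F=0$ if $x_3=0$, and otherwise

$$F(x)=e^{-\theta}\big[1+\|y\|^2-y^T(u(\theta)+u'(\theta))\big],\qquad\theta=1/x_3^2.$$

The function $F$ is $C^\infty$, and all its derivatives vanish on $x_3=0$. The bracket equals $\|y-(u+u')/2\|^2+1/2$, so $f\ge e^{-\theta}/2-\varepsilon$ at feasible points with $x_3\neq0$. Hence $\Omega_a$ is compact for $a=1/8$. Its interior contains the origin and lies in $\{\|y\|<1\}$, and $\nabla g\ne0$ where $g=0$. Assumptions 2.1–2.4 therefore hold. The gradients are also Lipschitz on $\Omega_a$, as [6] requires.

For $x_3\ne0$, differentiation gives

$$\nabla_yf=e^{-\theta}(2y-u-u')-\varepsilon g\,(1,0)-2\varepsilon x_1y,\qquad \frac{\partial f}{\partial x_3}=\frac{2e^{-\theta}}{x_3^3}\|y-u\|^2. \tag{5.1}$$

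A stationary point with $x_3\ne0$ would have $y=u$. But then $u'^T\nabla_yf=-e^{-\theta}\neq0$ while $u'^T\nabla_yg=0$, contradicting (2.1).

On $x_3=0$ we have $\nabla f=-\varepsilon\nabla(x_1g)$. So the stationary points in all of $R^3$ are $(\pm1/\sqrt3,0,0)$ and the points of the circle

$$\Gamma=\{\|y\|=1,\ x_3=0\},\qquad\text{on which }g=0\text{ and }\mu=\varepsilon x_1.$$

Assumption 4.1 holds, and $(-1,0,0)\in\Gamma$ is not a KKT point.

*(ii) The iterates.* Starting from $\theta_0=2\pi$, put

$$\delta_k=e^{-\theta_k},\qquad\theta_{k+1}=\theta_k+\delta_k,\qquad s_k=e^{-6\pi\lfloor\theta_k/2\pi\rfloor},$$

$$x^k=\big(\sqrt{1-s_k}\;u(\theta_k),\ \theta_k^{-1/2}\big).$$

Then $\theta_k\to\infty$, $\delta_k\to0$, $g(x^k)=-s_k<0$ and $s_{k+1}\le s_k=O(\delta_k^3)$. Every point of $\Gamma$ is thus an accumulation point. Also

$$f(x^k)=\delta_k+O(\delta_k^3), \tag{5.2}$$

so $x^k\in\Omega_a^0$ for large $k$. It suffices to show that a tail of this sequence is a run of the algorithm.

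We drop the index $k$, evaluate functions at $x^k$, and let $k\to\infty$. The step $p=x^{k+1}-x^k$ satisfies

$$p=\delta(u',0)+o(\delta),\qquad \nabla g^Tp=s_k-s_{k+1}-\|y^{k+1}-y^k\|^2=-\delta^2+o(\delta^2). \tag{5.3}$$

*(iii) The updates.* Put $\ell=\varepsilon x_1-\delta/2$ and $r=-\nabla f-\ell\nabla g$. Since $y=u+O(\delta^3)$, (5.1) gives $r=\delta(u',0)+o(\delta)$. Choose

$$\lambda=1,\qquad B=I-\frac{pp^T}{p^Tp}+\frac{rr^T}{r^Tp}.$$

Then $B$ is symmetric, $B\to I$ and $Bp=r$. Consequently

$$M\begin{bmatrix}p\\ \ell\end{bmatrix}=-\begin{bmatrix}\nabla f\\ \kappa\end{bmatrix},\qquad \kappa=s\ell-\nabla g^Tp=\delta^2+o(\delta^2). \tag{5.4}$$

For any $\omega$, the second system in (3.1) gives $d_1=\omega q$, where

$$q=-\frac{B^{-1}\nabla g}{s+\nabla g^TB^{-1}\nabla g}=-\tfrac14\nabla g+o(1).$$

Since $\nabla f=-\varepsilon x_1\nabla g+o(1)$ and $\|\nabla g\|\to2$, we have $\nabla f^Tq=\varepsilon x_1+o(1)$.

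By (5.4) and linearity, $p=d_0+\kappa q$, so $\|d_0\|=\delta+o(\delta)$. As $d_0$ does not depend on $\omega$, we may choose

$$\omega=\frac{\kappa}{\varphi\|d_0\|^2},$$

which tends to $1/\varphi$. Assumptions 3.1–3.3 then hold on a tail. Moreover,

$$\varphi\|d_0\|^2\,\nabla f^Td_1=\kappa\nabla f^Tq\le(\varepsilon+o(1))\delta^2,$$

while Lemma 4.1 gives $(\alpha-1)\nabla f^Td_0\ge(1-\alpha+o(1))\delta^2$. As $\varepsilon<1-\alpha$, rule (3.2) selects $\rho=\varphi\|d_0\|^2$ for large $k$. Thus $\rho\omega=\kappa$, and by (5.4) Step 1 returns $d=p$ and $\bar\lambda=\ell$.

*(iv) The line search.* From (5.2), (5.3) and $\delta_{k+1}=\delta e^{-\delta}$ we get

$$f(x^{k+1})-f(x^k)=-\delta^2+o(\delta^2),$$

$$\nabla f^Tp=-r^Tp-\ell\,\nabla g^Tp=-(1-\varepsilon x_1)\delta^2+o(\delta^2).$$

As $\eta(1+\varepsilon)<1$, the step $t=1$ satisfies (3.3) for large $k$.

If $(\theta_k,\theta_{k+1}]$ contains no multiple of $2\pi$, then $g(x^{k+1})=g(x^k)<0$, and the constraint test is passed whatever the sign of $\bar\lambda$. If it contains one, then $x_1=1+o(1)$ and $\bar\lambda=\varepsilon+o(1)>0$. The test is then (3.4), which holds. So $t=1$ is accepted for all large $k$. ■

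The example locates the gap in [6]. The proof of Theorem 4.7 there selects a subsequence converging to $x^*$ along which $g_h(x^k)>g_h(x^{k-1})$. Here such steps accumulate only at $(1,0,0)$, so the subsequence does not exist for $x^*=(-1,0,0)$.

Our updates are specially chosen, as that theorem permits. We make no claim of failure for the particular updating rules in [6, Section 5].

## 6. Removing the assumption on the stationary points

In the example, the iterates travel along a constraint with a negative multiplier without gaining any slack. To prevent this, replace (3.5) by the Armijo test

$$g_i(x+td)\le g_i(x)+\eta t\,\nabla g_i(x)^Td\quad\text{whenever }\bar\lambda_i<0. \tag{6.1}$$

By (4.3), $\nabla g_i^Td<0$ for these indices, so (6.1) implies (3.5). By (4.4), Lemma 4.2 remains valid, and hence so does Lemma 4.3. The next proof bounds the length of the path by the change in a square root, in the manner of Łojasiewicz's argument (see [1]).

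**Theorem 6.1.** *Under Assumptions 2.1–2.4 and 3.1–3.3 alone, the conclusion of Theorem 4.4 holds for Algorithm I with (6.1) in place of (3.5). If all the $g_i$ are concave, it holds for Algorithm I itself.*

*Proof.* Suppose that $\mu_h(x^*)<0$ at an accumulation point $x^*$, and put $s_k=-g_h(x^k)>0$. Choose $c>0$ and a closed ball $U$ of centre $x^*$ and radius $r$ such that $\mu_h\le-2c$ on $S\cap U$. Then $g_h=0$ on $S\cap U$. By Lemma 4.3, along the indices with $x^k\in U$ we have $s_k\to0$ and, eventually, $\bar\lambda_h^k\le-c$.

For those late indices, (4.2) and (4.3) give

$$-\nabla g_h^Td^k\ge\varphi_0\omega^I\|d_0^k\|^2+cs_k/\lambda^S.$$

By (4.2), the ratio $\|d^k\|/\|d_0^k\|$ is bounded. So (6.1) yields a constant $b\in(0,1]$ such that

$$s_{k+1}\ge s_k+2bt_k\big(s_k+\|d^k\|^2\big)\ge\big(\sqrt{s_k}+bt_k\|d^k\|\big)^2.$$

The second inequality uses $2\sqrt{s_k}\|d^k\|\le s_k+\|d^k\|^2$ and $bt_k\le1$. Thus

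$$b\|x^{k+1}-x^k\|\le\sqrt{s_{k+1}}-\sqrt{s_k}. \tag{6.2}$$

Choose $j$ with $\|x^j-x^*\|<r/3$, so large that for all $k\ge j$:

- $\|x^{k+1}-x^k\|<r/3$;
- if $x^k\in U$, then (6.2) holds and $\sqrt{s_k}<br/3$.

If $x^j,\dots,x^k\in U$, summing (6.2) gives $\|x^k-x^j\|\le\sqrt{s_k}/b<r/3$, and so $x^{k+1}\in U$. The sequence therefore stays in $U$ from index $j$ on. There $s_k$ is positive, nondecreasing and tends to zero, a contradiction.

Finally, let $g_i$ be concave and $\bar\lambda_i<0$. Then $g_i(x+td)\le g_i(x)+t\nabla g_i^Td$ with $\nabla g_i^Td<0$, so (3.5) and (6.1) both hold for every $t>0$. The two algorithms thus coincide when all the constraints are concave. ■
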